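# Disambiguating Partial VC Classes Can Require Nearly Log-Squared VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Alon, Hanneke, Holzman and Moran showed that a partial concept class of VC dimension 1 on $n$ points can force every total class that extends it (every *disambiguation*) to have VC dimension at least $(\log n)^{1-o(1)}$. Their quasipolynomial Sauer–Shelah–Perles lemma shows that $O(\log^2 n)$ always suffices. Later work raised the lower bound to $\Omega(\log n)$.

We show that the correct exponent is 2. We construct an explicit class of VC dimension 1 whose disambiguations all have VC dimension $\Omega(\log^2 n/(\log\log n)^2)$. We also improve the upper bound to $O(\log^2 n/\log\log n)$. Both bounds extend to every VC dimension $d$, where the worst case is $d\,(\log(n/d))^{2-o(1)}$ as $n/d\to\infty$. As a consequence, the product of the primal and dual VC dimensions, which is paid when an approximate disambiguation is boosted to an exact one, is necessary up to logarithmic factors.

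## 1 Introduction

A learning problem often comes with a promise on the data, such as a margin around the decision boundary. Alon, Hanneke, Holzman and Moran [AHHM21] model such promises by *partial concepts* $h:\mathcal X\to\{0,1,\star\}$, where $\star$ marks the points that the promise excludes. They proved that a class of partial concepts is PAC learnable exactly when its VC dimension is finite.

**Disambiguations.** The direct way to reduce such a problem to classical learning is to fill in the missing labels. A total class $\bar{\mathbb H}\subseteq\{0,1\}^{\mathcal X}$ on a finite domain *disambiguates* $\mathbb H$ if each $h\in\mathbb H$ agrees, wherever it is defined, with some member of $\bar{\mathbb H}$. The VC dimension of $\bar{\mathbb H}$ measures the cost of this reduction.

The central theorem of [AHHM21] says that this cost cannot be bounded in terms of $\mathsf{VC}(\mathbb H)$ alone. It answered a question of Attias, Kontorovich and Mansour [AKM19], and it underlies the failure of empirical risk minimization for partial classes. Its quantitative form leaves a quadratic gap. For classes of VC dimension 1 on $n$ points, the best bounds on the worst-case cost that we know of are $\Omega(\log n)$ [Pab26, MSY26] and $O(\log^2 n)$ [AHHM21]. We improve both, and leave a gap of one factor of $\log\log n$.

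## 2 Results

Logarithms are to base 2, and all implied constants are absolute. For integers $1\le d\le n$ we write
$$L=\log(4n/d)\ge 2 .$$
Let $\mathsf V(n,d)$ be the least number such that every partial class of VC dimension at most $d$ on $n$ points has a disambiguation of VC dimension at most $\mathsf V(n,d)$. Appendix A recalls the standard definitions.

### 2.1 Expressivity

Theorem 11 of [AHHM21] gives $\mathsf V(n,1)\ge(\log n)^{1-o(1)}$, using a class of threshold dimension at most 2. Two lines of work have strengthened it, and each has a barrier at $\log n$.

The first bounds the *size* of a disambiguation from below and then applies the Sauer–Shelah–Perles lemma. This is the original method, which rests on [Göö15, BBGJK21]. Pabbaraju [Pab26] obtained the optimal size bound $n^{\Omega(\log n)}$, and hence VC dimension $\Omega(\log n)$. The method can give no more, because a disambiguation of size $n^{O(\log n)}$ always exists [AHHM21, Theorem 12].

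The second uses classes of bounded Littlestone dimension. Cheung, Hatami, Hatami and Hosseini [CHHH23] proved a bound of $\Omega(\log\log n)$ at Littlestone dimension at most 2. Bourneuf, Kiladjian and Thomassé [BKT26] proved that the cost is unbounded at Littlestone dimension 1 and for halfspaces with margin. Moran, Shlimovich and Yan [MSY26] proved $\Omega(\log n)$ at Littlestone dimension 1. Such classes have disambiguations of polynomial size, and so of VC dimension $O(\log n)$.

> *Does every partial class of VC dimension 1 have a disambiguation of VC dimension $O(\log n)$?*

Our main theorem gives a negative answer.

**Theorem 1 (A Nearly Log-Squared Lower Bound).** *For all $1\le d\le n$ there is a class $\mathbb H\subseteq\{0,1,\star\}^{[n]}$ with $\mathsf{VC}(\mathbb H)=d$ such that every disambiguation $\bar{\mathbb H}$ satisfies*
$$\mathsf{VC}(\bar{\mathbb H})=\Omega\!\left(\frac{d\,L^2}{(\log L)^2}\right).$$
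*For $d=1$ the class also has threshold dimension at most 2, and the bound reads $\Omega(\log^2 n/(\log\log n)^2)$.*

The class is described in Section 3, and the proof is in Appendix B.

**Predicting noise from a cover.** Here is an outline of the proof. A concept is indexed by an array $w$ of matrices over a finite field. We add independent noise of rank at most one to each entry of a random $w$, and reveal the result $\theta$. We show that any total extension of the concept helps to predict the noise in many entries. To make these predictions, it suffices to know the extension approximately, under a distribution determined by $\theta$ and a short advice string. If the disambiguation had small VC dimension, there would be few approximations, by Haussler's packing bound. The noise could then be predicted from too little information.

### 2.2 Disambiguations of Small VC Dimension

The upper bound $\mathsf V(n,d)=O(d\log^2 n)$ comes from taking the logarithm of the size of a disambiguation. For $d=1$ that size cannot be improved [Pab26], but the VC dimension can.

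**Theorem 2 (Below the Log-Squared Bound).** *For all $1\le d\le n$, every partial class of VC dimension at most $d$ on $n$ points has a disambiguation $\bar{\mathbb H}$ with*
$$\mathsf{VC}(\bar{\mathbb H})=O\!\left(\frac{d\,L^2}{\log L}\right).$$

Together, the two theorems give
$$\Omega\!\left(\frac{\log^2 n}{(\log\log n)^2}\right)\le\mathsf V(n,1)\le O\!\left(\frac{\log^2 n}{\log\log n}\right).$$

**Rounding at random thresholds.** The proof, in Appendix C, represents each concept by a vote of weak hypotheses. A small sample of the voters determines the outcome at most points, unless many votes are close to the threshold. We choose the thresholds at random from a low-dimensional family. On every set of the relevant size, all but a few concepts then have few close votes.

### 2.3 Consequences for Learning

Theorem 6 of [AHHM21] shows that learning a partial VC class may require a hypothesis space of infinite VC dimension. On finite domains we obtain the following bound.

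**Corollary 3 (The Image of a Learner).** *If an algorithm outputs total concepts and PAC learns the class of Theorem 1, then its set of possible outputs has VC dimension $\Omega(dL^2/(\log L)^2)$.*

Suppose next that a total class $\mathcal B$ fits every sample realizable by $\mathbb H$ with empirical error at most $1/10$. Let $v$ and $v^\star$ bound its VC dimension and its dual VC dimension. Proposition 10 of [AHHM21] turns $\mathcal B$ into an exact disambiguation of VC dimension $\tilde O(v\,v^\star)$. No other conversion avoids this product.

**Corollary 4 (Approximate versus Exact Disambiguation).** *Let $1\le d\le\sqrt n$, $v=20dL$ and $v^\star=2L$. There are classes $\mathbb H$ and $\mathcal B$ as above such that every disambiguation of $\mathbb H$ has VC dimension $\Omega(v\,v^\star/(\log v^\star)^2)$.*

Both corollaries are proved in Appendix D.

## 3 An Explicit Class and Two Open Questions

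Fix integers $d\ge1$ and $k\ge2$.

### 3.1 A System of Set Pairs

We use a deterministic variant of the set-pair system of Pabbaraju [Pab26]. The set of *cells* is
$$E=\{(c,i,j,s): c\in[d],\ i,j,s\in[k],\ i\ne j\}.$$
A *type* is a triple $\tau=(c,i,t)$, where $c\in[d]$, $i\in[k]$, and $t=(t_j)_{j\in[k]\setminus\{i\}}$ is a vector of positive integers with $\sum_j(t_j-1)\le k-1$. We call $c$ the *copy* of $\tau$. Define
$$A_\tau=\{(c,i,j,t_j):j\ne i\},$$
$$B_\tau=\{(c,i,j,s):j\neq i,\ s<t_j\}\ \cup\ \{(c,j,i,s):j\ne i,\ s\le t_j\},$$
and let $E_\tau=A_\tau\cup B_\tau$. The two sets are disjoint, $|A_\tau|=k-1$, and $|E_\tau|=2\sum_jt_j\le4k$. There are $dk\binom{2k-2}{k-1}\le dk4^k$ types.

**Lemma 5.** *If $\tau\ne\tau'$ are types in the same copy, then $A_\tau\cap B_{\tau'}\neq\emptyset$ or $A_{\tau'}\cap B_\tau\ne\emptyset$.*

**Proof.** Write $\tau=(c,i,t)$ and $\tau'=(c,i',t')$. If $i=i'$, we may assume that $t_j<t'_j$ for some $j$, and then $(c,i,j,t_j)\in A_\tau\cap B_{\tau'}$. If $i\ne i'$, we may assume that $t_{i'}\le t'_i$, and then $(c,i,i',t_{i'})\in A_\tau\cap B_{\tau'}$. ∎

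### 3.2 A Margin in the Rank Metric

Put $\delta=1/(80k)$, and let $q$ be the least power of 2 with $q\ge(2/\delta)^8$. Let $G$ be the additive group of $9\times9$ matrices over $\mathbb F_q$, and let $I$ be the identity matrix. Let $I_\tau\in G^{E_\tau}$ equal $I$ on $A_\tau$ and $0$ on $B_\tau$. The domain is
$$\mathcal X=\{(\tau,u):\tau\text{ a type},\ u\in G^{E_\tau}\}.$$
For $w\in G^E$ and $b\in\{0,1\}$, set
$$h_w(\tau,u)=b\quad\text{if}\quad\operatorname{rank}\big(u_e-w_e-b\,(I_\tau)_e\big)\le2\ \text{ for all }e\in E_\tau .$$
At most one $b$ qualifies, because $A_\tau\neq\emptyset$ and $\operatorname{rank}I>4$. If neither does, set $h_w(\tau,u)=\star$. Let $\mathbb H_{d,k}=\{h_w:w\in G^E\}$. Since $q<2(160k)^8$, there is an absolute constant $C$ such that
$$|\mathcal X|\le dk4^k\,q^{324k}\le d\,k^{Ck}. \tag{1}$$

**Proposition 6.** *On any two points in the same copy, $\mathbb H_{d,k}$ realizes at most two binary patterns. Moreover, $\mathsf{VC}(\mathbb H_{d,k})=d$, and $\mathbb H_{1,k}$ has threshold dimension at most 2.*

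**Proof.** Let the points be $(\tau,u)$ and $(\tau',u')$. If $\tau\ne\tau'$, use Lemma 5 to choose $e\in A_\tau\cap B_{\tau'}$, swapping the points if necessary. If $\tau=\tau'$, choose any $e\in A_\tau$. Suppose that some $h_w$ gives the points the binary labels $b,b'$. Then
$$\operatorname{rank}(u_e-u'_e-\beta I)\le4,$$
where $\beta=b$ in the first case and $\beta=b+b'\pmod 2$ in the second. The inequality does not involve $w$. It holds for at most one $\beta\in\{0,1\}$, since $\operatorname{rank}I>8$. This leaves at most two patterns.

A shattered set therefore has at most one point in each copy. Conversely, any set with one point in each copy is shattered, since each point can receive either label and different copies involve disjoint sets of cells. Finally, threshold dimension 3 would require a pair of points with the patterns $11$, $01$ and $00$. ∎

Theorem 1 will follow from (1) and the next statement.

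**Theorem 7.** *Every disambiguation of $\mathbb H_{d,k}$ has VC dimension at least $dk^2/80$.*

Our proof needs a field of size polynomial in $k$, so $L$ has order $k\log k$. This is the source of the denominator in Theorem 1, and we do not know how much of it is necessary.

**Open Question 1.** Is $\mathsf V(n,1)=\Theta(\log^2n/\log\log n)$?

The lower bound also holds for the Littlestone dimension of a disambiguation, which is at least its VC dimension. The proof of Theorem 2 does not control this parameter.

**Open Question 2.** Does every partial class of VC dimension 1 on $n$ points have a disambiguation of Littlestone dimension $o(\log^2 n)$?

## 4 Connections to Other Techniques in the Literature

### 4.1 Set Pairs and Lifting

Lemma 5 says that the pairs in each copy are weakly cross-intersecting, a notion studied by Tuza [Tuz87]. The idea of dividing the ground set into $k$ buckets, and of making pairs from two buckets intersect by comparing initial segments, is Pabbaraju's [Pab26]. He orders each bucket by random hashing. We instead give each ordered pair of buckets its own list of cells.

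Replacing each cell by a gadget follows query-to-communication lifting [GLMWZ16, Göö15, Pab26]. Those arguments bound covering numbers, and hence the size of a disambiguation. Appendix B bounds its VC dimension directly.

### 4.2 Reconstruction Arguments

Finding a predictor by a hybrid argument, and then counting descriptions, is the method of Trevisan's extractor [Tre01]. Describing a member of a VC class by a nearby member is familiar from one-way communication under product distributions [KNR99]. Lemma 9 provides a property similar to that of the double samplers of Dinur and Kaufman [DK17]. Bourneuf, Kiladjian and Thomassé [BKT26] also exploit a change of label between neighboring vectors of coordinatewise distances. They first apply a Ramsey theorem, whereas we average over noise.

### 4.3 Voting Classifiers

The proof of Theorem 2 begins with the minimax and sampling argument used in [MY16, AHHM21]. Approximating a vote by a few sampled voters comes from the margin analysis of Schapire, Freund, Bartlett and Lee [SFBL98]. In Lemma 14 we cover linear functions by means of Perceptron updates, as in Zhang [Zha02].

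## Appendix A. Formal Definitions and Quoted Results

The *support* of a partial concept $h$ is $\operatorname{supp}(h)=\{x:h(x)\ne\star\}$. A total concept *extends* $h$ if it agrees with $h$ on the support. A sample, or a distribution on $\mathcal X\times\{0,1\}$ with $\mathcal X$ finite, is *realizable* by $\mathbb H$ if one $h\in\mathbb H$ satisfies $h(x)=y$ for all pairs $(x,y)$ that occur in it.

A set $Y$ is *shattered* if every member of $\{0,1\}^Y$ is the restriction of a concept, and $\mathsf{VC}(\mathbb H)$ is the largest size of such a set. The *dual VC dimension* is obtained by exchanging the roles of points and concepts. The *threshold dimension* is the largest $s$ for which there are points $x_1,\dots,x_s$ and concepts $h_1,\dots,h_s$ with $h_i(x_j)=\mathbf 1[i\le j]$.

We use two results from the literature.

**Packing** [Hau95]. Let $\mathbb G$ be a total class of VC dimension $D\ge1$, let $\mu$ be a distribution on its domain, and let $0<\varepsilon\le1$. There is a set $\mathcal N\subseteq\mathbb G$ with
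$$|\mathcal N|\le \mathrm e(D+1)(2\mathrm e/\varepsilon)^D\le(30/\varepsilon)^D$$
such that every $g\in\mathbb G$ has some $g'\in\mathcal N$ with $\mu(g\ne g')\le\varepsilon$. We call $\mathcal N$ an $\varepsilon$-*cover*.

**One-inclusion prediction** [HLW94; AHHM21, Appendix C]. For every partial class of VC dimension at most $d$ there is a learner that outputs total concepts and has the following guarantee. Given $s$ independent examples from any realizable distribution, its expected error is at most $d/(s+1)$.

We also use two standard counting facts. For $1\le r\le m$ we have $\binom m{\le r}\le(3m/r)^r$. The points of $\mathbb R^r$ have at most $\binom m{\le r}$ membership patterns in any $m$ closed halfspaces.

## Appendix B. Proof of the Lower Bound

We keep the notation of Section 3.

### B.1 Rank-One Noise

Let $\nu$ be the distribution of $xy^{\mathsf T}$, where $x,y\in\mathbb F_q^9$ are independent and uniform. It is symmetric under negation, and each matrix in its support has probability at least $q^{-18}$. Let $\nu^{*r}$ be the distribution of a sum of $r$ independent samples from $\nu$, the empty sum being $0$.

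For $\mathbf r\in\mathbb Z_{\ge0}^E$, let $\nu^{\mathbf r}=\prod_e\nu^{*r_e}$. For $\varphi:G^E\to[0,1]$ define
$$T^{\mathbf r}\varphi(z)=\mathbb E_{\xi\sim\nu^{\mathbf r}}\,\varphi(z+\xi).$$
Then $T^{\mathbf r}T^{\mathbf r'}=T^{\mathbf r+\mathbf r'}$. We write $\mathbf 1_J$ for the indicator vector of $J\subseteq E$, and abbreviate $\mathbf 1_e=\mathbf 1_{\{e\}}$, $\mathbf 1=\mathbf 1_E$ and $\mathbf 2=2\cdot\mathbf 1$. Fix a nontrivial additive character $\chi$ of $\mathbb F_q$.

**Lemma 8 (Mixing).** *The total variation distance between $\nu^{*42}$ and the uniform distribution on $G$ is at most $1/(2q)$.*

**Proof.** The Fourier coefficient of $\nu$ at a matrix $S\neq0$ is $\mathbb E\,\chi(x^{\mathsf T}Sy)=\Pr[Sy=0]\le1/q$. By Cauchy–Schwarz and Parseval, the distance is at most $\frac12(q^{81}q^{-84})^{1/2}\le 1/(2q)$. ∎

The next lemma shows that after one round of smoothing, a single sample of further noise gives nearly the average value. The bound does not depend on the number of coordinates.

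**Lemma 9 (Concentration).** *Let $\varphi:G^E\to[0,1]$, $z\in G^E$ and $J\subseteq E$, and suppose that $r_e\ge1$ for all $e\in J$. If $\xi\sim\nu^{\mathbf 1_J}$, then $T^{\mathbf r}\varphi(z+\xi)$ has mean $T^{\mathbf r+\mathbf 1_J}\varphi(z)$ and variance at most $1/(2q)$.*

**Proof.** The formula for the mean is immediate. Identify $G^J$ with the elements of $G^E$ that vanish outside $J$, and define $f:G^J\to[0,1]$ by $f(\cdot)=T^{\mathbf r-\mathbf 1_J}\varphi(z+\cdot)$. The random variable in question is
$$F(x,y)=\mathbb E_{x',y'}\,f\big((x_ey_e^{\mathsf T}+x'_e{y'_e}^{\mathsf T})_{e\in J}\big),$$
where $x,y,x',y'$ are independent and uniform in $(\mathbb F_q^9)^J$.

Fix $y$. Let $\Psi_{x'}(x)$ be the same expression averaged over $y'$ only, so that $F(\cdot,y)=\mathbb E_{x'}\Psi_{x'}$. For every $\lambda\in\mathbb F_q$,
$$(x_e+\lambda x'_e)\,y_e^{\mathsf T}+x'_e{y'_e}^{\mathsf T}=x_ey_e^{\mathsf T}+x'_e\,(y'_e+\lambda y_e)^{\mathsf T}.$$
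Since $y'_e+\lambda y_e$ is uniform, $\Psi_{x'}$ is invariant under $x_e\mapsto x_e+\lambda x'_e$, for each $e$ and each $\lambda$.

Consider the Fourier coefficient $\widehat\Psi_{x'}(\alpha)$ at the character $x\mapsto\chi(\sum_e\alpha_e\cdot x_e)$. By the invariance, it vanishes unless $\alpha_e\cdot x'_e=0$ for all $e$. For $\alpha\ne0$, this event has probability at most $1/q$ over $x'$. Cauchy–Schwarz gives
$$\big|\mathbb E_{x'}\widehat\Psi_{x'}(\alpha)\big|^2\le\tfrac1q\,\mathbb E_{x'}\big|\widehat\Psi_{x'}(\alpha)\big|^2 .$$
Summing over $\alpha\neq0$, we obtain
$$\operatorname{Var}_xF(x,y)\le\tfrac1q\,\mathbb E_{x'}\operatorname{Var}_x\Psi_{x'}(x)\le\tfrac1{4q}.$$
By transposition, also $\operatorname{Var}_yF(x,y)\le1/(4q)$ for every $x$. The Efron–Stein inequality $\operatorname{Var}F\le\mathbb E_y\operatorname{Var}_xF+\mathbb E_x\operatorname{Var}_yF$ completes the proof. ∎

### B.2 Tests and Scripts

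For a total concept $g:\mathcal X\to\{0,1\}$, a type $\tau$ and a bit $b$, define $g_{\tau,b}:G^E\to\{0,1\}$ by
$$g_{\tau,b}(z)=g\big(\tau,\ z|_{E_\tau}+bI_\tau\big).$$
A sample from $\nu^{*2}$ has rank at most 2. Hence
$$T^{\mathbf 2}g_{\tau,b}(w)=b\qquad\text{whenever $g$ extends $h_w$.} \tag{2}$$

For each type $\tau$, fix a path of $20(k-1)$ steps from the vector $\mathbf 2$ to the vector $\mathbf 2+40\cdot\mathbf 1_{A_\tau}$, where each step adds 2 to one coordinate in $A_\tau$. A *test* of type $\tau$ is a tuple $\kappa=(\tau,b,\mathbf r,e)$ such that $b\in\{0,1\}$ and $\mathbf r\to\mathbf r+2\cdot\mathbf 1_e$ is a step of this path. We call $e\in A_\tau$ the *cell* of the test. There are at most $40k$ tests of each type. The test *detects* the pair $(g,w)$ if
$$\big|T^{\mathbf r}g_{\tau,b}(w)-T^{\mathbf r+2\cdot\mathbf 1_e}g_{\tau,b}(w)\big|\ge\delta .$$

Put $m=dk^2$. A *script* is a sequence of $m$ tests that can be produced by the following procedure. Go through the pairs $(c,i)\in[d]\times[k]$ in lexicographic order. For each pair, start from $t=(1,\dots,1)$ and repeat these two steps $k$ times:

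1. Choose a test of type $(c,i,t)$ and append it to the sequence.
2. If its cell is $(c,i,j,t_j)$, increase $t_j$ by 1.

Whenever step 1 is performed we have $\sum_j(t_j-1)\le k-1$, so $(c,i,t)$ is indeed a type.

**Lemma 10.** *There are at most $(40k)^m$ scripts, and the tests in a script have distinct cells. If $g$ extends $h_w$, then some script consists entirely of tests that detect $(g,w)$.*

**Proof.** Each test is chosen from at most $40k$ options. Once the cell $(c,i,j,s)$ is used, $t_j$ exceeds $s$ for as long as the pair $(c,i)$ is processed. Other pairs use other cells. This proves the first sentence.

For the second, it suffices to find a detecting test of each type $\tau$. Let
$$a_b=T^{\mathbf 2+40\cdot\mathbf 1_{A_\tau}}g_{\tau,b}(w).$$
This is the expectation of $g(\tau,u)$ under a product distribution on $u$. The marginals on $B_\tau$ do not depend on $b$. By Lemma 8, each marginal on $A_\tau$ is within $1/(2q)$ of uniform. Therefore $|a_1-a_0|\le k/q\le1/2$, and so $|a_b-b|\ge1/4$ for some $b$.

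By (2), the quantity $T^{\mathbf r}g_{\tau,b}(w)$ moves from $b$ to $a_b$ along the path. The path has fewer than $20k$ steps, so one step changes it by at least $1/(80k)=\delta$. ∎

### B.3 Predicting the Noise

Let $\kappa=(\tau,b,\mathbf r,e)$ be a test, let $g$ be a total concept, and let $\theta\in G^E$. For $\zeta\in G$, which we regard as a guess for the noise in cell $e$, put
$$\psi(\zeta)=T^{\mathbf r-\mathbf 1+\mathbf 1_e}g_{\tau,b}(\theta-\zeta\mathbf 1_e),\qquad
\bar\psi=\mathbb E_{\zeta\sim\nu}\,\psi(\zeta)=T^{\mathbf r-\mathbf 1+2\cdot\mathbf 1_e}g_{\tau,b}(\theta).$$
Here $\zeta\mathbf 1_e\in G^E$ equals $\zeta$ in cell $e$ and $0$ elsewhere. The *score* of the guess is
$$\Delta_{\kappa,\theta,g}(\zeta)=|\psi(\zeta)-\bar\psi| .$$
Set $p=8/(q\delta^2)$, and note that $p\le1/16$.

**Lemma 11.** *Let $\kappa$ be a test with cell $e$.*

*(a) For all $g$ and $\theta$, we have $\Pr_{\zeta\sim\nu}[\Delta_{\kappa,\theta,g}(\zeta)\ge\delta/4]\le p$.*

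*(b) If $\kappa$ detects $(g,w)$, then $\Pr_{\xi\sim\nu^{\mathbf 1}}[\Delta_{\kappa,w+\xi,g}(\xi_e)<\delta/2]\le2p$.*

*(c) For every $\theta$ there is a distribution $\mu_{\kappa,\theta}$ on $\mathcal X$ such that, for all total concepts $g,g'$ and all $\zeta$ in the support of $\nu$,*
$$|\Delta_{\kappa,\theta,g}(\zeta)-\Delta_{\kappa,\theta,g'}(\zeta)|\le2q^{18}\,\mu_{\kappa,\theta}(g\ne g').$$

**Proof.** Every coordinate of $\mathbf r-\mathbf 1$ is at least 1, so Lemma 9 applies in each case below. By Chebyshev's inequality, a variable of variance at most $1/(2q)$ deviates from its mean by $\delta/4$ or more with probability at most $p$.

(a) Apply Lemma 9 with $J=\{e\}$ and $z=\theta$, using the symmetry of $\nu$.

(b) Let $\theta=w+\xi$. Then $\theta-\xi_e\mathbf 1_e$ is $w$ plus noise on $E\setminus\{e\}$. Lemma 9 with $J=E\setminus\{e\}$ shows that $\psi(\xi_e)$ has mean $T^{\mathbf r}g_{\tau,b}(w)$. With $J=E$, it shows that $\bar\psi$ has mean $T^{\mathbf r+2\cdot\mathbf 1_e}g_{\tau,b}(w)$. Both variances are at most $1/(2q)$. With probability at least $1-2p$, both variables are therefore within $\delta/4$ of their means. The means differ by at least $\delta$.

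(c) By definition, $\psi(\zeta)$ is the expectation of $g$ under a distribution $\mu_{\kappa,\theta,\zeta}$ on $\mathcal X$ that does not depend on $g$. Let $\mu_{\kappa,\theta}=\mathbb E_{\zeta\sim\nu}\,\mu_{\kappa,\theta,\zeta}$. For $\zeta$ in the support of $\nu$ we have $\mu_{\kappa,\theta,\zeta}\le q^{18}\mu_{\kappa,\theta}$ pointwise. Thus replacing $g$ by $g'$ changes each of $\psi(\zeta)$ and $\bar\psi$ by at most $q^{18}\mu_{\kappa,\theta}(g\neq g')$. ∎

### B.4 Proofs of Theorems 7 and 1

**Proof of Theorem 7.** Let $\bar{\mathbb H}$ be a disambiguation of $\mathbb H_{d,k}$, and let $D=\mathsf{VC}(\bar{\mathbb H})\ge1$. For each script $\sigma=(\kappa_1,\dots,\kappa_m)$ and each $\theta\in G^E$, fix a $q^{-19}$-cover $\mathcal N_{\sigma,\theta}$ of $\bar{\mathbb H}$ under the distribution $\frac1m\sum_\ell\mu_{\kappa_\ell,\theta}$. By the packing bound we may take
$$|\mathcal N_{\sigma,\theta}|\le(30q^{19})^D\le q^{20D}.$$

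Draw $w\in G^E$ uniformly, draw $\xi\sim\nu^{\mathbf 1}$ independently, and put $\theta=w+\xi$. Since $w$ is uniform, $\theta$ and $\xi$ are independent. Let $\mathcal E$ be the following event: there are a script $\sigma=(\kappa_1,\dots,\kappa_m)$, with cells $e_1,\dots,e_m$, and a concept $g'\in\mathcal N_{\sigma,\theta}$ such that
$$\Delta_{\kappa_\ell,\theta,g'}(\xi_{e_\ell})\ge\delta/4\quad\text{for at least $m/2$ indices }\ell. \tag{3}$$
We bound $\Pr[\mathcal E]$ from below by conditioning on $w$, and from above by conditioning on $\theta$.

*Conditioning on $w$.* Choose $g\in\bar{\mathbb H}$ extending $h_w$. By Lemma 10, choose a script $\sigma$ whose tests all detect $(g,w)$. Neither choice depends on $\xi$. By Lemma 11(b) and Markov's inequality, with probability at least $1-8p\ge1/2$,
$$\Delta_{\kappa_\ell,\theta,g}(\xi_{e_\ell})\ge\delta/2\quad\text{for at least $3m/4$ indices }\ell .$$
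Suppose that this holds. Choose $g'\in\mathcal N_{\sigma,\theta}$ with $\frac1m\sum_\ell\mu_{\kappa_\ell,\theta}(g\ne g')\le q^{-19}$. At least $3m/4$ indices satisfy $\mu_{\kappa_\ell,\theta}(g\ne g')\le4q^{-19}$. At these indices, Lemma 11(c) shows that the scores under $g$ and $g'$ differ by at most $8/q\le\delta/4$. At least $m/2$ indices have both properties, so (3) holds. Hence $\Pr[\mathcal E]\ge1/2$.

*Conditioning on $\theta$.* The covers are now fixed, and the $\xi_e$ are independent samples from $\nu$. Fix $\sigma$ and $g'\in\mathcal N_{\sigma,\theta}$. The cells $e_\ell$ are distinct, so the $m$ inequalities in (3) are independent events. Each has probability at most $p$, by Lemma 11(a). Thus (3) has probability at most $2^mp^{m/2}$. A union bound over $\sigma$ and $g'$, together with $80k=1/\delta$, gives
$$\Pr[\mathcal E]\le(40k)^m\,q^{20D}\,2^mp^{m/2}=q^{20D}\left(\frac8{q\delta^4}\right)^{m/2}.$$
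Since $\sqrt q\ge16/\delta^4$, the expression in parentheses is at most $1/(2\sqrt q)$. As $m\ge2$, we get $\Pr[\mathcal E]\le\frac12\,q^{20D-m/4}$.

Comparing the two bounds yields $20D\ge m/4$, that is, $D\ge dk^2/80$. ∎

**Proof of Theorem 1.** Let $C$ be the constant in (1). If $n/d\ge2^{2C}$, take the largest $k\ge2$ with $k^{Ck}\le n/d$. Then $k=\Omega(L/\log L)$. Enlarge the domain of $\mathbb H_{d,k}$ to $n$ points, leaving every concept undefined on the new ones. Proposition 6 and Theorem 7 give the claim.

Otherwise $L$ is bounded, and a lower bound of $d$ suffices. Take all binary patterns on $d$ fixed points, with $\star$ elsewhere. For $d=1$ this class has threshold dimension 1. ∎

## Appendix C. Proof of the Upper Bound

In this appendix $\mathbb H$ is any partial class of VC dimension at most $d$, on a domain $\mathcal X$ of size $n$.

### C.1 Votes of Weak Hypotheses

**Lemma 12.** *There is a total class $\mathcal B$ with $|\mathcal B|\le2^{20dL}$ and the following properties.*

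*(a) Under every realizable distribution, some member of $\mathcal B$ has error at most $1/10$.*

*(b) Let $\mathcal F$ be the set of averages of $\lceil10L\rceil$ members of $\mathcal B$, with repetitions allowed. Then $|\mathcal F|\le2^{220dL^2}$. For each $h\in\mathbb H$, some $f\in\mathcal F$ satisfies $|f(x)-h(x)|<1/3$ at all but at most $d$ points of $\operatorname{supp}(h)$.*

**Proof.** Run the one-inclusion learner on $s=20d$ examples, and take the pointwise majority of its outputs over all orderings of the sample, with ties resolved to 0. Wherever the majority errs, at least half of the orderings err. The expected error is therefore at most $2d/(s+1)\le1/10$.

Let $\mathcal B$ be the set of these majorities, so that (a) holds. Each depends only on a multiset of $s$ labeled examples. Hence
$$|\mathcal B|\le\binom{2n+s}{s}\le\Big(3\Big(1+\frac n{10d}\Big)\Big)^{20d}\le2^{20dL}.$$
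This also gives the bound on $|\mathcal F|$.

Fix $h\in\mathbb H$ with nonempty support. By (a) and the minimax theorem, there is a distribution on $\mathcal B$ that errs with probability at most $1/10$ at each point of $\operatorname{supp}(h)$. Let $f$ be the average of $\lceil10L\rceil$ independent samples from it. At each such point $x$, Hoeffding's inequality gives
$$\Pr\big[|f(x)-h(x)|\ge1/3\big]\le\exp\big(-20L\,(7/30)^2\big)\le2^{-L}\le d/n .$$
So some outcome has at most $d$ exceptional points. ∎

### C.2 A Family of Thresholds

Set
$$r=4\left\lceil\frac{1100\,dL^2}{\log L}\right\rceil,\qquad m=128r,\qquad\eta=L^{-1/4}.$$
Since $\log(2n)=L+\log d-1\le dL$, we have $r\ge6\log(2n)$. Also $r\ge d$.

**Lemma 13.** *There are unit vectors $v_x\in\mathbb R^r$, for $x\in\mathcal X$, with the following property. Every set of $r$ points contains points $x_1,\dots,x_{r/4}$ such that each $v_{x_i}$ is at distance at least $1/2$ from the span of $v_{x_1},\dots,v_{x_{i-1}}$.*

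**Proof.** Choose the vectors independently, each of the form $\gamma/\|\gamma\|$ for a standard Gaussian $\gamma$. Fix a subspace $V$ of dimension $j\le r/4$. Let $P$ and $Q$ be the squared lengths of the projections of $\gamma$ on $V$ and $V^\perp$. The vector $\gamma/\|\gamma\|$ is at distance less than $1/2$ from $V$ exactly when $P>3Q$. This has probability at most
$$\mathbb E\exp\big((P-3Q)/4\big)=2^{j/2}(5/2)^{-(r-j)/2}\le2^{-r/4}.$$

Suppose that greedy selection fails in an $r$-set $Z$. Then there is $Z_0\subseteq Z$, with $|Z_0|<r/4$, such that all vectors of $Z\setminus Z_0$ are at distance less than $1/2$ from the span of those of $Z_0$. The probability that such $Z$ and $Z_0$ exist is at most $(2n)^r\,2^{-3r^2/16}<1$. ∎

Fix these vectors, and write $\{y\}=y-\lfloor y\rfloor$. For $a\in\mathbb R^r$ and $f:\mathcal X\to[0,1]$ define
$$\vartheta_a(x)=\frac{1+\{\langle a,v_x\rangle\}}3\in\Big[\frac13,\frac23\Big),\qquad[f]_a(x)=\mathbf 1[f(x)>\vartheta_a(x)].$$

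**Lemma 14 (Few Patterns).** *Fix $f:\mathcal X\to[0,1]$ and a set $Y$ of $m$ points. As $a$ ranges over the ball $\|a\|^2\le2r$, the restriction of $[f]_a$ to $Y$ takes at most $2^{74r}$ values.*

**Proof.** Given $a$, start from $a_0=0$. While some $x\in Y$ has $|\langle a-a_0,v_x\rangle|\ge1/2$, add $\pm v_x/2$ to $a_0$, with the sign of that inner product. Each update decreases $\|a-a_0\|^2$ by at least $1/4$, so there are at most $8r$ updates. The final $a_0$ is determined by a multiset of at most $8r$ signed points of $Y$. It therefore has at most
$$\binom{2m+8r}{8r}\le99^{8r}\le2^{56r}$$
possible values.

Fix $a_0$, and put $j_x=\lfloor\langle a_0,v_x\rangle+1/2\rfloor$. For $x\in Y$, the integer $\lfloor\langle a,v_x\rangle\rfloor$ equals $j_x$ if $\langle a,v_x\rangle\ge j_x$, and equals $j_x-1$ otherwise. The integer parts are thus determined by the membership of $a$ in $m$ fixed closed halfspaces. This gives at most $\binom m{\le r}\le384^r\le2^{9r}$ possibilities.

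Now fix the integer parts as well. We have $[f]_a(x)=0$ exactly when
$$\langle a,v_x\rangle\ge\lfloor\langle a,v_x\rangle\rfloor+3f(x)-1 .$$
These are again $m$ fixed closed halfspaces, and they contribute another factor of at most $2^{9r}$. ∎

Call a point $x$ *critical* for $(f,a)$ if $|f(x)-\vartheta_a(x)|\le\eta$.

**Lemma 15 (Few Close Votes).** *Suppose that $L$ exceeds a suitable absolute constant. There are vectors $a_f$, for $f\in\mathcal F$, with $\|a_f\|^2\le2r$ and the following property. For every set $Y$ of $m$ points, fewer than $2^r$ functions $f\in\mathcal F$ have at least $r$ points of $Y$ critical for $(f,a_f)$.*

**Proof.** A unimodal density $\phi$ on $\mathbb R$ satisfies $\sum_{j\in\mathbb Z}\phi(y+j)\le1+\max\phi$ for all $y$. Hence the fractional part of a Gaussian with standard deviation at least $1/2$ has density at most 2.

Fix $f$ and an $r$-set $Z$, and take $x_1,\dots,x_{r/4}\in Z$ as in Lemma 13. Let $a$ be a standard Gaussian vector. Given $\langle a,v_{x_j}\rangle$ for all $j<i$, the variable $\langle a,v_{x_i}\rangle$ is Gaussian with standard deviation at least $1/2$. For $x_i$ to be critical, its fractional part must lie in a fixed interval of length $6\eta$. So all points of $Z$ are critical with probability at most $(12\eta)^{r/4}$.

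Draw the vectors $a_f$ independently from the standard Gaussian conditioned on $\|a\|^2\le2r$. The conditioning event has probability at least $1/2$, by Markov's inequality. For fixed $f$ and $Y$, the probability of at least $r$ critical points in $Y$ is then at most
$$2\cdot2^{128r}\,(12L^{-1/4})^{r/4}\le L^{-r/20}\le2^{-220dL^2}\le\frac1{|\mathcal F|}.$$
The first inequality holds for large $L$, and the second holds by the choice of $r$.

Put $M=2^r$. By independence, the probability that a given $Y$ has at least $M$ such functions is at most $\binom{|\mathcal F|}M|\mathcal F|^{-M}\le1/M!$. There are at most $n^m\le2^{128r^2}<M!$ sets $Y$, so a union bound finishes the proof. ∎

### C.3 Proof of Theorem 2

If $L$ is bounded by an absolute constant, then $n=O(d)$ and the class $\{0,1\}^{\mathcal X}$ will do. Otherwise take the vectors $a_f$ from Lemma 15. Let $\bar{\mathbb H}$ consist of all total concepts that differ in at most $d$ points from $[f]_{a_f}$ for some $f\in\mathcal F$. All thresholds lie in $[1/3,2/3)$, so Lemma 12(b) shows that $\bar{\mathbb H}$ disambiguates $\mathbb H$.

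We show that no set $Y$ of $m$ points is shattered. Call $f\in\mathcal F$ *typical* if fewer than $r$ points of $Y$ are critical for $(f,a_f)$. Fewer than $2^r$ functions are not typical.

Let $f$ be typical, and put $N=\lceil32\sqrt L\rceil$. Sample $N$ terms independently and uniformly from the average that defines $f$, and let $f_0$ be their mean. By Chebyshev's inequality, each $x$ satisfies
$$\Pr\big[|f_0(x)-f(x)|>\eta\big]\le\frac1{4N\eta^2}\le\frac1{128}.$$
So some $f_0$ is within $\eta$ of $f$ at all but at most $r$ points of $Y$. At a noncritical point where $|f_0-f|\le\eta$, the two functions are rounded alike. Hence $[f]_{a_f}$ and $[f_0]_{a_f}$ differ in at most $2r$ points of $Y$.

For large $L$ there are at most $|\mathcal B|^N\le2^{660dL^{3/2}}\le2^r$ possible functions $f_0$. By Lemma 14, the concepts $[f_0]_{a_f}$ have at most $2^{75r}$ restrictions to $Y$ altogether. Adding the restrictions of $[f]_{a_f}$ for the functions that are not typical gives a list of at most $2^{76r}$ vectors in $\{0,1\}^Y$.

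Every member of $\bar{\mathbb H}|_Y$ is within Hamming distance $2r+d\le3r$ of a vector on this list. Therefore
$$\big|\bar{\mathbb H}|_Y\big|\le2^{76r}\binom{128r}{\le3r}\le2^{76r}\cdot128^{3r}=2^{97r}<2^m .$$
Thus $\mathsf{VC}(\bar{\mathbb H})<128r=O(dL^2/\log L)$. ∎

## Appendix D. Proofs of the Consequences for Learning

**Proof of Corollary 3.** We follow the proof of [AHHM21, Theorem 6]. Let $h\in\mathbb H$ have nonempty support. Run the learner on the uniform distribution over that support, labeled by $h$, with target error below $1/n$. With positive probability it outputs an extension of $h$. Its possible outputs therefore disambiguate $\mathbb H$, and Theorem 1 applies. ∎

**Proof of Corollary 4.** Take $\mathbb H$ from Theorem 1 and $\mathcal B$ from Lemma 12. Part (a) of the lemma, applied to empirical distributions, gives the required fit. The VC dimension of $\mathcal B$ is at most $\log|\mathcal B|\le20dL$. Its dual VC dimension is at most $\log n$, and $\log n\le2L$ because $d\le\sqrt n$. Since $v\,v^\star=40dL^2$, Theorem 1 gives the bound. ∎
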